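# Simultaneous Minimax Optimality for Oblivious and Adaptive Availability in Stochastic Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic sleeping bandit, the available arms may be scheduled in advance or may react to the learner. The minimax regrets of these two problems have different orders, and the learner is not told which one it faces. We show that it need not choose. A single algorithm attains both minimax values up to a factor $1+o(1)$ as the number of arms $K$ grows, and has $\mathcal O(\log T)$ regret on fixed instances. The proof is a black-box reduction that audits arms at random and measures how long the audits stay unresolved. The result fails if fixed schedules are replaced by reactive ones in which the best arm never sleeps: we prove a tight trade-off for that case. We also give a problem-independent bound for Thompson Sampling, containing a term $\sqrt{KT\ln\ln K}$ that is necessary even with two arms awake.

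## 1 INTRODUCTION

In the *sleeping multi-armed bandit* (SMAB) problem, only a subset of the $K$ arms can be pulled in each of $T$ rounds, and regret is measured against the best arm of that subset. Chatterjee et al. (2017) proved a logarithmic regret bound for Thompson Sampling in this model and asked for problem-independent bounds.

Their definition of regret takes the worst case over availability sequences fixed in advance. Their motivating examples, however, are largely reactive. An advertiser exhausts its budget because it was displayed, and a link is congested because it was used. The distinction matters, because a reactive environment can withdraw the good arms that the learner has found and keep those that it has underestimated. Guarding against this takes extra exploration, which is wasted on a fixed schedule.

Can one algorithm be optimal in both cases? A natural plan is to explore little, re-examine arms at random, and become cautious after discovering a mistake. But the environment can put an arm to sleep before the examination ends, so the mistake need never be discovered. We overcome this by treating the *delay* of an examination as the evidence.

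**Our contributions**

- We combine any algorithm for fixed sequences with any algorithm for adaptive availability, at lower-order cost in both worst cases (Theorem 1). Hence one algorithm attains both minimax values, including their leading constants. It can also retain the logarithmic bound of Chatterjee et al. (Corollary 1).
- We show that the reduction needs obliviousness itself. Adaptive environments whose best arm never sleeps also have minimax regret $\Theta(\sqrt{KT})$. Yet achieving $\rho\sqrt{KT}$ on them forces regret of order $\sqrt{KT}\ln K/\rho$ in general, and this is tight (Theorem 2).
- We prove that Thompson Sampling with at most $m$ arms awake has regret at most $\sqrt{2KT\ln m}+\mathcal O(\sqrt{KT\ln\ln K})$, and that the second term cannot be reduced (Theorem 3).

## 2 RELATED WORK

Kleinberg et al. (2010) introduced the SMAB problem and the AUER algorithm, whose problem-independent bound is $\mathcal O(\sqrt{KT\ln T})$. Huang et al. (2026) analyze Gaussian sampling with inflated variance for sleeping semi-bandits, obtaining $\mathcal O(\sqrt{KT}\ln T)$ for single pulls. Nguyen and Mehta (2024) allow adaptive availability and adversarial rewards, but compare with one arm at a time. Jin (2026) separates oblivious from adaptive action sets in linear bandits. We know of no earlier algorithm that is optimal for both kinds of availability.

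For classical bandits, Agrawal and Goyal (2013) bounded the regret of Beta Thompson Sampling by $\mathcal O(\sqrt{KT\ln T})$, and Jin et al. (2022) obtained $\mathcal O(\sqrt{KT\ln K})$. Theorem 3 uses the odds inequality of the former and the truncation idea of the latter. Our index policies are variants of MOSS (Audibert and Bubeck, 2009).

Testing an assumption and switching when it fails goes back, in bandits, to Bubeck and Slivkins (2012) and Auer and Chiang (2016), who test whether *rewards* are stochastic. We borrow random checks at several scales from Auer et al. (2019), and the comparison of an optimistic index with collected rewards from Wei and Luo (2021). In those works an arm under examination can always be pulled. The new ingredient here is a statistic that remains valid when examinations are obstructed (Lemmas 3 and 4).

## 3 PRELIMINARIES

### 3.1 THE MODEL

Arm $i\in[K]$ gives independent Bernoulli rewards with mean $\mu_i$. In round $t$, the learner sees a nonempty set $A_t\subseteq[K]$, pulls $i_t\in A_t$, and receives $r_t$. With $i_t^*$ a best arm of $A_t$, the regret is
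$$\mathbb E\sum_{t=1}^T(\mu_{i_t^*}-\mu_{i_t}).$$
An *availability rule* chooses $A_t$ as a function of $\mu$ and the earlier sets, pulls and rewards. Randomized rules are mixtures of these and do not change any worst case. We consider three worst-case regrets of an algorithm, each also maximized over $\mu$:

- $R^o$, over fixed sequences (*oblivious* availability);
- $R^a$, over all rules (*adaptive* availability);
- $R^b$, over rules under which a fixed arm of largest mean never sleeps.

The minimax values $V^o$ and $V^a$ are the infima of $R^o$ and $R^a$ over algorithms, which may know $T$. Regret is nonnegative in every round. Thus a fresh copy of an algorithm, started at a stopping time and run for at most $T$ rounds, has conditional regret at most $R^a$, and at most $R^o$ on a fixed sequence.

Throughout, $T\ge K\ge3$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

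**Table 1: Notation**

| Notation | Definition |
|---|---|
| $L,\ \ell,\ \delta$ | $\ln K,\quad 1+\ln L,\quad L^{-1/12}$ |
| $a,\ G$ | $\sqrt{K/T},\quad\sqrt{KT}$ (so $G=aT=K/a$) |
| $\Delta_{i,j}$ | $\lvert\mu_i-\mu_j\rvert$ |
| $b_h(n)$ | $h^{-1/3}n^{-2/3}$ |

### 3.2 THOMPSON SAMPLING AND CONFIDENCE BOUNDS

The algorithm TS-SMAB draws $\theta_{i,t}\sim\mathrm{Beta}(s+1,n-s+1)$ independently for each available arm with $s$ successes in $n$ pulls. It then pulls the arm with the largest draw.

For an i.i.d. Bernoulli$(\mu)$ sequence with running averages $\hat\mu_n$, define the *upper bound at scale* $h>0$ by
$$U_0^h=1,\qquad U_n^h=\min\{1,\hat\mu_n+b_h(n)\}.$$
The following concentration facts are proved in the appendix.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for $w,r\ge1$ and $x\ge h$:*

(i) $\mathbb P(\exists n\ge1:\ \mu-\hat\mu_n>w\max\{h,b_h(n)\})\le C_0e^{-w^2}$.

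(ii) $X=(\mu-\inf_nU_n^h)^+$ *satisfies* $\mathbb P(X\ge rh)\le C_0e^{-\sqrt r}$. *In particular,* $\|X\|_2\le Ch$.

(iii) $\mathbb E\,|\{n\ge0:U_n^h\ge\mu+x\}|\le6h^{-1/2}x^{-3/2}$.

(iv) $\sum_{n\ge0}\|(U_n^h-\mu-h)^+\|_2\le C/h$.

Fix an absolute constant $r_0\ge1$ with $C_0e^{-\sqrt{r_0}}\le1/2$.

### 3.3 THE AUDIT ALGORITHM

Algorithm 1 takes a primary algorithm $\mathsf A$ and a fallback $\mathsf B$. Its parameters are
$$\varepsilon=\delta^2/2,\quad\gamma=L^{-1/5},\quad h=a/\sqrt\varepsilon,\quad H=hT=G/\sqrt\varepsilon,\quad J=\lceil\log_2(4L^2)\rceil,$$
$$Y^*=H/\varepsilon^2,\qquad Z^*=\gamma JG\sqrt{L/\varepsilon}.$$
The *audit scales* are $\Delta=2^kr_0h$ for $0\le k<J$. Put $q_\Delta=\gamma\Delta/G$ if $\Delta\le1$, and $q_\Delta=0$ otherwise. Note that $Kq_\Delta\le1$.

A *monitor* keeps a bound $U^h$ for every arm, using only its own samples. An *audit* $(j,y)$ of scale $\Delta$ keeps a bound $U^\Delta$ for arm $j$, again using only its own samples. It closes as soon as this bound is at most $y+2\Delta$, possibly at once.

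**Algorithm 1: AUDIT$(\mathsf A,\mathsf B)$**

Start with $Y=Z=0$ and no open audits. In round $t$:

1. Let $M_t$ be the largest monitor bound in $A_t$, and let $k_t$ be the lowest-numbered available arm attaining it.
2. Draw the *type* of the round independently.
   - **Monitor** (probability $\varepsilon$). Pull $k_t$ and give the reward to the monitor.
   - **Type $\Delta$** (probability $\varepsilon/J$ for each scale). If an audit $(j,y)$ of this scale is open, $j\in A_t$ and $M_t\le y$, pull $j$ and give the reward to the audit. Otherwise pull $k_t$ and discard the reward. If no audit of this scale was open at the start of the round, select at most one arm, each $j\in A_t$ with probability $q_\Delta$, and open the audit $(j,\Delta\lceil M_t/\Delta\rceil)$.
   - **Main** (probability $1-2\varepsilon$). If $Y\le Y^*$, let $\mathsf A$ play this round and add $M_t-r_t$ to $Y$. Otherwise pull $k_t$ and discard the reward.
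3. Add to $Z$ the scales of all audits that were open at the start of the round. If $Z>Z^*$, hand all remaining rounds to a fresh copy of $\mathsf B$.

Algorithm $\mathsf A$ sees only the rounds that it plays. An open audit increases $Z$ in every round, even while its arm sleeps.

## 4 REGRET ANALYSIS

Our main result says that AUDIT inherits the guarantees of both inputs.

**Theorem 1.** *For all algorithms $\mathsf A$ and $\mathsf B$, the algorithm AUDIT$(\mathsf A,\mathsf B)$ satisfies*
$$R^o\le R^o(\mathsf A)+C\delta\left(\sqrt{KT}+R^o(\mathsf A)+\frac{R^a(\mathsf B)}{\sqrt{\ln K}}\right),$$
$$R^a\le R^a(\mathsf B)+C\delta\sqrt{KT\ln K},$$
*where $\delta=(\ln K)^{-1/12}$.*

**Corollary 1.** *For $T\ge K\ln K$, there is one algorithm with*
$$R^o\le(1+C\delta)V^o\qquad\text{and}\qquad R^a\le(1+C\delta)V^a.$$
*Here $V^o=\Theta(\sqrt{KT})$ and $V^a=\Theta(\sqrt{KT\ln K})$. Moreover, if $\mu_1>\dots>\mu_K$ and $T$ is large enough in terms of $\mu$, its regret under every rule is at most*
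$$64\ln T\sum_{i<K}\Delta_{i,i+1}^{-1}+K+1.$$

The analogous statement for $R^b$ is false.

**Theorem 2.** (a) *Every algorithm satisfies*
$$R^a\ge c\min\{T,\ KT\ln K/R^b\}.$$
(b) *For each $1\le\rho\le\sqrt{\ln K}$, an index policy has*
$$\max\{R^o,R^b\}\le C\rho\sqrt{KT}\qquad\text{and}\qquad R^a\le C\sqrt{KT}\ln K/\rho.$$

Finally, Thompson Sampling is a suitable fallback.

**Theorem 3.** (a) *Under every rule with $|A_t|\le m$, the regret of TS-SMAB is at most*
$$\sqrt{2KT\ln m}+C\sqrt{KT(1+\ln\ln K)}.$$
(b) *For large $K$ and $T\ge K\ln^3K$, there are means and a rule with $|A_t|\le2$ for which its regret is at least $c\sqrt{KT\ln\ln K}$.*

Take $\mathsf A$ from Theorem 2(b) with $\rho=1$, and take $\mathsf B$ to be TS-SMAB. This gives an explicit, efficient algorithm with $R^o=\mathcal O(\sqrt{KT})$ and $R^a\le(1+C\delta)\sqrt{2KT\ln K}$.

We use three published results.

**Proposition 1** (Auer et al., 2002). *With all arms always available, every algorithm has regret at least $c\sqrt{KT}$ on some Bernoulli instance.*

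**Proposition 2** (Kleinberg et al., 2010). *If $\mu_1>\dots>\mu_K$, then $\sum_{i<j}\Delta_{i,i+1}\Delta_{i,j}^{-2}\le2\sum_{i<K}\Delta_{i,i+1}^{-1}$.*

**Proposition 3** (Marchal and Arbel, 2017). *If $\theta\sim\mathrm{Beta}(\alpha,\beta)$ and $x\ge0$, then $\mathbb P(\theta-\mathbb E\theta\ge x)$ and $\mathbb P(\theta-\mathbb E\theta\le-x)$ are each at most $e^{-2(\alpha+\beta+1)x^2}$.*

### 4.1 PROOF OF MAIN RESULT (THEOREM 1)

We analyze the process that runs Algorithm 1 for all $T$ rounds without handing over to $\mathsf B$. Let $Y_t,Z_t$ be its statistics after round $t$. Let $\sigma$ be the first $t$ with $Z_t>Z^*$, or $T$ if there is none. The actual algorithm agrees with this process through round $\sigma$.

Define the monitor's *deficit* and *overshoot* by
$$D_t=(\mu_{i_t^*}-M_t)^+,\qquad O_t=(M_t-\mu_{k_t})^+.$$
The proof rests on three lemmas.

**Lemma 2** (Cost of monitoring). *Under every rule,*
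$$\Big\|\sum_tO_t\Big\|_2\le CH,\qquad\mathbb E\sum_{\text{audit pulls}}(M_t-\mu_{i_t})^+\le6\varepsilon\gamma G.$$
*On a fixed sequence, also $\|\sum_tD_t\|_2\le CH$.*

**Lemma 3** (Waiting time bounds the deficit). *Under every rule,*
$$\mathbb E\sum_{t\le\sigma}D_t\le C\left(\mathbb EZ_\sigma+H+\frac{J^2G}{\varepsilon\gamma}\right).$$

**Lemma 4** (Fixed sequences cause little waiting). *On every fixed sequence, $\mathbb EZ_T\le C\gamma JG$.*

*Proof of Theorem 1.* **Adaptive availability.** The rounds after $\sigma$ cost at most $R^a(\mathsf B)$. A round $t\le\sigma$ costs at most $D_t+(M_t-\mu_{i_t})$.

Over the rounds played by $\mathsf A$, the second term has expected sum $\mathbb EY_\sigma\le Y^*+1$, by optional stopping. Over the other rounds, its expected sum is at most $CH$, by Lemma 2. Only scales $\Delta\le1$ are ever open, so $Z_\sigma\le Z^*+2$. Lemma 3 now bounds the regret through round $\sigma$ by
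$$C\left(Y^*+Z^*+\frac{J^2G}{\varepsilon\gamma}\right)\le CG\left(L^{5/12}+JL^{23/60}+J^2L^{11/30}\right)\le C\delta G\sqrt L.$$
The last step uses $J\le C(1+\ln L)$.

**Oblivious availability.** Put $R=R^o(\mathsf A)$ and $W=\sum_t(D_t+O_t)$, so that $\|W\|_2\le CH$. There are four contributions.

*Rounds played by $\mathsf A$.* Given the types, $\mathsf A$ faces an initial part of a fixed subsequence of $(A_t)$. These rounds cost at most $R$.

*Rounds that are not main.* Both $D_t$ and $O_t$ are determined before the type is drawn. These rounds therefore cost at most $2\varepsilon\mathbb EW+6\varepsilon\gamma G\le C\delta G$.

*Main rounds after $Y$ exceeds $Y^*$.* Each increment of $Y$ is at most
$$O_t+(\mu_{i_t^*}-\mu_{i_t})+(\mu_{i_t}-r_t).$$
The last term is a martingale difference, so Doob's inequality gives $\mathbb E\max_{t\ge0}Y_t\le CH+R+\sqrt T$. Hence $Y$ ever exceeds $Y^*$ with probability at most $C\varepsilon^2(1+R/H)$. On that event these rounds cost at most $W$. By Cauchy–Schwarz, their expected cost is at most $C\varepsilon(H+R)\le C\delta(G+R)$.

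*Rounds played by $\mathsf B$.* By Lemma 4, the handover has probability at most $\mathbb EZ_T/Z^*\le C\delta/\sqrt L$. Its conditional cost is at most $R^a(\mathsf B)$. ∎

### 4.2 PROOFS OF KEY LEMMAS (LEMMAS 2 TO 4)

We realize the rewards by independent infinite sequences, called *tapes*. For each arm there is a tape for the monitor, one for $\mathsf A$, and one for discarded rewards. There is a further tape for each pair $(t,j)$, used if an audit of arm $j$ is opened in round $t$.

Let $U_{i,n}^h$ be the bounds on the monitor tape of arm $i$, and let $X_i=(\mu_i-\inf_nU_{i,n}^h)^+$. The $X_i$ are independent, and $D_t\le X_{i_t^*}$.

An audit $(j,y)$ of scale $\Delta$ needs $\tau=\inf\{n\ge0:U_n^\Delta\le y+2\Delta\}$ samples to close. Lemma 1(iii) and (ii) give
$$\mu_j\le y+\Delta\ \Longrightarrow\ \mathbb E\tau\le6\Delta^{-1/2}(y+2\Delta-\mu_j)^{-3/2},\tag{1}$$
$$\mu_j\ge y+(r_0+2)\Delta\ \Longrightarrow\ \mathbb P(\tau=\infty)\ge1/2.\tag{2}$$

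*Proof of Lemma 2.* Let $\nu_{i,n}$ count the rounds in which $k_t=i$ and the monitor has $n$ samples of arm $i$. Each such round gives the monitor a new sample with probability $\varepsilon$. Given the tapes, $\nu_{i,n}$ is therefore dominated by a geometric variable with second moment at most $2/\varepsilon^2$. By Minkowski's inequality and Lemma 1(iv),
$$\Big\|\sum_tO_t\Big\|_2\le hT+\sum_{i,n}\big\|\nu_{i,n}(U_{i,n}^h-\mu_i-h)^+\big\|_2\le H+\frac{CK}{\varepsilon h}\le CH.$$

An audit $(j,y)$ pulls only when $M_t\le y$. By (1), its expected contribution is at most $6/\Delta$ if $\mu_j<y$, and it is zero otherwise. The expected number of audits of scale $\Delta$ is at most $T(\varepsilon/J)Kq_\Delta\le\varepsilon\gamma\Delta G/J$. Summing over scales proves the second claim.

On a fixed sequence, $i_t^*$ is deterministic, so $\|D_t\|_2\le Ch$ by Lemma 1(ii). ∎

*Proof of Lemma 3.* Put $\kappa=r_0+3$. Splitting the range of $D_t$ into dyadic intervals gives
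$$D_t\le\kappa r_0h+\sum_\Delta\kappa\Delta\,\mathbf 1\{D_t\ge\kappa\Delta\}+\max_i(X_i-4L^2h)^+.\tag{3}$$
The last term has expectation at most
$$KhC_0\int_{4L^2}^\infty e^{-\sqrt r}\,dr\le Ch.$$
Thus the first and last terms contribute $CH$ in total. In the middle term, the pairs $(t,\Delta)$ for which an audit of scale $\Delta$ is open at the start of round $t\le\sigma$ contribute at most $\kappa Z_\sigma$.

Fix $\Delta\le1$, since larger scales contribute nothing. Call round $t$ *exposed* if $D_t\ge\kappa\Delta$ and no audit of this scale is open. In an exposed round, an audit of $i_t^*$ is opened with conditional probability $\varepsilon q_\Delta/J$. Its level satisfies $y<M_t+\Delta$, and its tape is independent of the past. By (2), it has $\tau=\infty$ with probability at least $1/2$.

Such an audit stays open whatever the rule does afterwards. So at most one of them is ever opened at this scale, and
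$$\frac{\varepsilon q_\Delta}{2J}\,\mathbb E[\text{number of exposed rounds}]\le1.$$
The exposed rounds therefore contribute at most $2\kappa JG/(\varepsilon\gamma)$ per scale to the sum of (3). There are $J$ scales. ∎

*Proof of Lemma 4.* Fix a scale $\Delta=rh\le1$. Call an audit $(j,y)$ *ordinary* if $\mu_j\le y+\Delta$.

**Step 1: Audits that are not ordinary.** Put $p=C_0e^{-\sqrt r}\le1/2$. Suppose that the $k$-th best arm of $A_t$ has mean above $M_t+\Delta$. Then each of the $k$ best arms of $A_t$ has $X_i>\Delta$. These arms are deterministic, so this has probability at most $p^k$. Consequently,
$$\mathbb E\,|\{j\in A_t:\mu_j>M_t+\Delta\}|\le2p.$$
The expected number of audits that are not ordinary is thus at most $2pT\varepsilon q_\Delta$. Each adds at most $\Delta T$ to $Z_T$. Since $\varepsilon H^2=G^2$, their expected contribution is at most $2C_0\gamma Gr^2e^{-\sqrt r}$. The sum over scales is at most $C\gamma G$.

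**Step 2: Ordinary audits.** Condition on all types and all monitor tapes. *Because the sequence is fixed, this determines every $M_t$.* The coins used for selection and the audit tapes remain independent.

Fix a round $u$, an arm $j$, and a level $y\in\Delta\mathbb Z$ with $y+\Delta\ge\mu_j$. List, from latest to earliest, the rounds $t_0>t_1>\cdots$ before $u$ that have type $\Delta$ and satisfy
$$j\in A_t,\qquad\Delta\lceil M_t/\Delta\rceil=y.$$
Before round $u$, an audit $(j,y)$ can be opened only in a listed round. While open, it receives a sample in every later listed round. If it is opened at $t_n$ and is still open at the start of round $u$, then $\tau>n$. So the probability that an audit $(j,y)$ is open at $u$ is at most
$$\sum_{n\ge0}q_\Delta\mathbb P(\tau>n)=q_\Delta\mathbb E\tau.$$
As $y$ varies, the numbers $y+2\Delta-\mu_j$ are at least $\Delta$ and are spaced $\Delta$ apart. By (1), some ordinary audit of this scale is open at $u$ with probability at most
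$$6Kq_\Delta\Delta^{-2}\sum_{k\ge1}k^{-3/2}\le\frac{16\gamma K}{G\Delta}.$$
Multiplying by $\Delta$ and summing over rounds and scales gives $16\gamma JG$. ∎

### 4.3 PROOF OF THEOREM 2

*Proof of (a).* For bounded $K$, the claim follows from $R^a\ge R^b\ge cG$ (Proposition 1). Let $K$ be large, and put
$$K'=K-1,\qquad\pi=K^{-2/3},\qquad x=\min\left\{\frac14,\frac{K'L}{720R^b}\right\}.$$
Arm $K$ has mean $(1+x)/2$ and never sleeps. Under $\mathbb P_0$, the other arms have mean $1/2$. Under $\mathbb P_1$, each of them is independently *good*, with mean $1/2+x$, with probability $\pi$, and otherwise has mean $1/2$.

For an arm $j<K$ with $s$ successes in $n$ pulls, let $\Lambda_j=(1+2x)^s(1-2x)^{n-s}$. The rule puts $j$ to sleep forever once $\Lambda_j\ge20$, so $\Lambda_j\le30$ always. From now on $\Lambda_j$ denotes the final value, for which $\mathbb E_0\Lambda_j=1$.

**Step 1: The two environments are indistinguishable.** The likelihood ratio of the observed history is $\prod_j(1+\pi(\Lambda_j-1))$. Since $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$,
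$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le900K\pi^2=o(1).$$
By Pinsker's inequality, the two laws of the history are $o(1)$ apart in total variation.

**Step 2: A good arm survives.** Under $\mathbb P_0$ the best arm never sleeps, so the other arms receive at most $2R^b/x$ pulls in expectation. Each pull of $j$ lowers $\ln\Lambda_j$ by $-\frac12\ln(1-4x^2)\le3x^2$ in expectation. Hence
$$\mathbb E_0\sum_{j<K}\ln(30/\Lambda_j)\le4K'+6xR^b\le K'(4+L/120).$$
All the summands are nonnegative. Also, each arm is put to sleep with probability at most $1/20$.

By Markov's inequality, with $\mathbb P_0$-probability at least $0.8$, the sum is at most ten times this bound and at least $K'/2$ of these arms never sleep. On this event, the inequality of arithmetic and geometric means gives
$$\sum_{j<K\text{ never asleep}}\Lambda_j\ge\frac{K'}2e^{-80-L/6}\ge cK^{5/6}.$$
By Step 1, the event has $\mathbb P_1$-probability at least $0.8-o(1)$.

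Under $\mathbb P_1$, given the history, the arms are independently good with probabilities
$$\frac{\pi\Lambda_j}{1-\pi+\pi\Lambda_j}\in[\pi\Lambda_j/30,\ 60\pi].$$
On the event above, these probabilities sum to at least $cK^{1/6}$ over the arms that never sleep. So with $\mathbb P_1$-probability at least $0.7$, some good arm is awake throughout.

**Step 3: The regret.** The same posterior bound shows that good arms receive at most $60\pi T$ pulls in expectation. While a good arm is awake, every other pull costs at least $x/2$. Therefore $R^a\ge(x/2)(0.7-60\pi)T\ge xT/4$. ∎

*Proof of (b).* Put $w=\sqrt{2L}$ and $g=a\sqrt L/\rho$. An unpulled arm has index $1$, and an arm with $n\ge1$ pulls has index
$$U_n^a+w\,b_g(n)\mathbf 1\{n\le g^{-2}\}.$$
Pull the available arm of largest index, and call this index $I_t$. By Lemma 1(iv),
$$\mathbb E\sum_t(I_t-\mu_{i_t})\le aT+CK/a+3Kw/g\le C\rho G.$$
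Also $\mu_{i_t^*}-I_t\le X_{i_t^*}$, where $X_i$ is now defined at scale $a$. If $i_t^*$ is deterministic, this has expectation at most $Ca$. This proves the bounds on $R^o$ and $R^b$.

For a general rule, apply Lemma 1(i) at scale $g$ to every arm. Outside an event of probability $C_0/K$, every index of every arm $i$ is at least $\mu_i-wg$. Since $\|\max_iX_i\|_2\le Ca\sqrt K$, the exceptional event contributes at most $Ca$ per round, by Cauchy–Schwarz. Thus $R^a\le C\rho G+Twg\le CGL/\rho$. ∎

### 4.4 PROOF OF COROLLARY 1

Proposition 1 and Theorem 2(b) give $V^o=\Theta(G)$ and $V^a\le CG\sqrt L$. Since $R^b\le R^a$ and $T\ge KL$, Theorem 2(a) gives $V^a\ge cG\sqrt L$. Choose $\mathsf A$ and $\mathsf B$ within a factor $1+\delta$ of $V^o$ and $V^a$, respectively. Theorem 1 then gives both minimax guarantees.

For the logarithmic bound, precede AUDIT by an elimination phase. Give an arm with $n$ pulls the interval $\hat\mu_n\pm w_n$, where $w_n=\sqrt{2\ln T/n}$ and $w_0=\infty$. An available arm is a *candidate* if its upper endpoint is at least every available lower endpoint. Pull a least-sampled candidate, and call the round *undecided* if there are several candidates. After $T_1=\lfloor\delta^2T/\ln T\rfloor$ undecided rounds, start a fresh copy of AUDIT.

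With probability at least $1-2/T^2$, all intervals contain their means. The complementary event costs at most $1$, so assume that they do. Then $i_t^*$ is always a candidate, and only undecided rounds incur regret. If the pulled arm has $n$ samples, every candidate has mean within $4w_n$ of its mean. The phase therefore costs at most $C\sqrt{KT_1\ln T}\le C\delta G$, which preserves both minimax guarantees.

With distinct means, there are at most $K(1+32\ln T/\min_i\Delta_{i,i+1}^2)$ undecided rounds. For large $T$ this is less than $T_1$, so the phase never ends. For $i<j$, arm $j$ is pulled at most $1+32\ln T/\Delta_{i,j}^2$ times while an arm of $[i]$ is available. As in Chatterjee et al. (2017), the regret is the sum of these counts weighted by $\Delta_{i,i+1}$. Proposition 2 completes the proof. ∎

### 4.5 PROOF OF THEOREM 3

Let $\Theta_t=\max_{i\in A_t}\theta_{i,t}$. We write $f$ for the density of $\mathrm{Beta}(s+1,n-s+1)$. If $S_n$ is the number of successes in the first $n$ entries of a Bernoulli$(\mu)$ tape, then
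$$\mathbb P(S_n=s)=\frac{f(\mu)}{n+1},\qquad(\ln f)'(u)=\frac{s-nu}{u(1-u)}.\tag{4}$$

**Lemma 5.** *Let $0<x\le1/2$ and $\lambda=1+\ln^+(Tx^2)$. Under every rule,*
$$\mathbb E\,|\{t:\Theta_t\le\mu_{i_t^*}-2x\}|\le CKx^{-2}(1+\ln\lambda).$$

*Proof of Theorem 3(a).* Let $\tilde\mu_t$ be the posterior mean of the pulled arm before the pull. Split the regret of round $t$ as
$$(\mu_{i_t^*}-\Theta_t)+(\Theta_t-\tilde\mu_t)+(\tilde\mu_t-\mu_{i_t}).$$

For the first term, integrate the count in Lemma 5 over $x$, using the trivial bound $T$ below $x_0=a\sqrt\ell$. At $x=x_0u$ with $u\ge1$, we have $1+\ln\lambda\le C\ell+\ln(1+2\ln u)$. The total is at most $2x_0T+CK\ell/x_0\le CG\sqrt\ell$.

For the third term, the posterior mean after $n$ pulls is at most $U_n^a$, because $1/n\le b_a(n)$. Lemma 1(iv) bounds the total by $CG$.

For the second term, let $N=T/K$ and define the nonincreasing function
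$$\phi(k)=\sqrt{\frac{\ln^+(m\sqrt{N/k})}{2k}}.$$
By Proposition 3, a draw $\theta$ for an arm with $k-1$ pulls satisfies
$$\mathbb E(\theta-\mathbb E\theta-\phi(k))^+\le e^{-2k\phi(k)^2}/\sqrt k\le a/m.$$
These excesses sum to at most $G$ over available arms and rounds. By concavity of $n\mapsto\int_0^n\phi$, the values of $\phi$ at the pulled arms sum to at most
$$K\int_0^N\phi=\sqrt{2KT}\int_0^1\sqrt{\ln(m/u)}\,du\le\sqrt{2KT(\ln m+1)}.\qquad∎$$

*Proof of Lemma 5.* Fix an arm $i$ of mean $\mu$, and put $y=\mu-2x$ and $z=\mu-x$. We may assume $y>0$. It suffices to bound the expected number of rounds with $i\in A_t$ and $\Theta_t\le y$ by $Cx^{-2}(1+\ln\lambda)$.

Let $p_n$ be the posterior mass of arm $i$ above $y$ after $n$ pulls, and let $o_n=(1-p_n)/p_n$. Given the past, if $i$ is available and has $n$ pulls, independence of the draws gives
$$\mathbb P(\Theta_t\le y)\le o_n\mathbb P(i_t=i).$$
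The arm is pulled at most once at each count. So, for any event $E_n$ determined by its first $n$ rewards, the rounds at count $n$ contribute at most $\mathbb E[o_n\mathbf 1_{E_n}]$ on $E_n$.

**Case $s>nz$.** By (4), $(\ln f)'(u)\ge4n(z-u)$ for $u\le z$. Hence $1-p_n\le f(y)/\sqrt n$, and Jensen's inequality gives $p_n\ge\int_y^zf\ge xf(y)e^{nx^2}$. These values of $s$ contribute at most
$$\sum_{n\ge1}\frac{e^{-nx^2}}{x\sqrt n}\le Cx^{-2}.$$

**Case $d:=nz-s\ge0$.** On $[z,\mu]$ we have $(\ln f)'(u)\le-4d-4n(u-z)$. Jensen's inequality gives $p_n\ge xf(\mu)e^{2dx+nx^2}$, so
$$\mathbb P(S_n=s)\,o_n\le\frac{e^{-2dx-nx^2}}{(n+1)x}.\tag{5}$$
The count $n=0$ contributes at most $1/x$. Put $g=x\sqrt\lambda$. Summing (5) over $s$ and over $n>g^{-2}$ gives at most
$$\frac2{x^2}\sum_{n>g^{-2}}\frac{e^{-nx^2}}{n+1}\le Cx^{-2}(1+\ln\lambda).$$

For $1\le n\le g^{-2}$, take $E_n=\{\mu-\hat\mu_n\le\sqrt\lambda\,b_g(n)\}$. By Lemma 1(i), some $E_n$ fails with probability at most $C_0e^{-\lambda}$, which costs at most $C_0Te^{-\lambda}\le C_0x^{-2}$ rounds. On $E_n$, at most $2\sqrt\lambda(n/g)^{1/3}$ values of $s$ have $d\ge0$. Summing (5) over them and over these $n$ gives at most $6\sqrt\lambda/(gx)=6x^{-2}$. ∎

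*Proof of Theorem 3(b).* Put $x^2=c_1K\ell/T$, with $c_1$ chosen below. Let $n_1=\lfloor x^{-2}\rfloor$ and $y=1/2-x$. The assumption on $T$ gives $xL=o(1)$.

Arm $K$ has mean $(1-x)/2$ and never sleeps. The other arms, called *test arms*, have mean $1/2$. For $\lfloor T/2\rfloor$ rounds, only arm $K$ is awake. Afterwards it is joined by the lowest-numbered test arm with fewer than $n_1$ pulls, if there is one. Unless all test arms reach $n_1$ pulls, the regret is at least $(x/2)(T/2-Kn_1)\ge xT/8$. We show that they all do so with probability at most $1/4+o(1)$.

**Step 1: A score for unlucky states.** Consider a test arm with $s$ successes in $n$ pulls, and put $d=ny-s$. Give this state the score $\psi=e^{-15}d/f(1/2)$ if
$$144/(x^2L)\le n<n_1\qquad\text{and}\qquad1/x\le d\le2/x,$$
and score $0$ otherwise. In this range $0\le n/2-s\le3/x=o(n)$, so every such integer $s$ is possible.

For these states, (4) gives $\int_y^1f\le f(y)/(4d)$ and $\ln f(y)-\ln f(1/2)\le5x(d+nx)\le15$. Hence $\psi\,\mathbb P(\theta>y)\le1$. Stirling's formula gives
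$$f(1/2)\ge c\sqrt n\,e^{-4(n/2-s)^2/n}\ge c\sqrt n\,K^{-1/4}.$$
Therefore $\psi\le C\sqrt L\,K^{1/4}\le\sqrt K$.

**Step 2: The total score is large.** By (4), the expected score at a count $n$ in the stated range is at least $c/(nx^2)$. Let $\Gamma$ be the sum of the scores along the tapes of all test arms. Summing the harmonic series gives $\mathbb E\Gamma\ge c_2K\ell/x^2$, with $c_2$ independent of $c_1$. Choose $c_1=c_2/16$, so that $\mathbb E\Gamma\ge16T$.

The arms contribute independent terms, each at most $x^{-2}\sqrt K$. Thus $\operatorname{Var}\Gamma\le x^{-2}\sqrt K\,\mathbb E\Gamma=o((\mathbb E\Gamma)^2)$, and $\Gamma\ge8T$ with probability $1-o(1)$.

**Step 3: Score is collected slowly.** Call a round after $\lfloor T/2\rfloor$ *calm* if the posterior mean of arm $K$ is at least $1/2-3x/4$. By Hoeffding's maximal inequality, all these rounds are calm with probability $1-o(1)$. In a calm round, Proposition 3 gives $\mathbb P(\theta_{K,t}\le y)\le e^{-Tx^2/16}\le1/K$.

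Let each pull of a test arm collect the score of its current state. The expected score collected in a calm round is at most $\psi(\mathbb P(\theta>y)+1/K)\le2$. So calm rounds collect $8T$ or more with probability at most $1/4$. Exhausting the test arms requires collecting all of $\Gamma$, which proves the claim. ∎

## 5 CONCLUDING REMARKS

A learner can be protected against reactive availability while losing nothing, to leading order, on fixed schedules. It does so by measuring how long its random audits stay open. When reactive environments must be handled at both levels of difficulty, Theorem 2 gives the unavoidable price.

The results have three limitations. AUDIT uses the horizon $T$. The relative error $(\ln K)^{-1/12}$ decays slowly, so for moderate $K$ our bounds give optimality only up to absolute constants. Finally, regret is measured on the availability sets that actually occur, rather than on those that another policy would have caused. An anytime reduction that preserves both leading constants is a natural next goal.

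## References

Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson Sampling. *AISTATS*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Auer, P. and Chiang, C.-K. (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.

Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Bubeck, S. and Slivkins, A. (2012). The best of both worlds: Stochastic and adversarial bandits. *COLT*.

Chatterjee, A., Ghalme, G., Jain, S., Vaish, R., and Narahari, Y. (2017). Analysis of Thompson Sampling for stochastic sleeping bandits. *UAI*.

Huang, Z., Hu, B., and Pan, J. (2026). Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277.

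Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Jin, T., Xu, P., Xiao, X., and Anandkumar, A. (2022). Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. arXiv:2206.03520.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*, 80(2–3).

Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22.

Nguyen, Q. and Mehta, N. (2024). Near-optimal per-action regret bounds for sleeping bandits. *AISTATS*.

Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

## A PROOF OF LEMMA 1

(i) Put $v=2^kh^2$ and $F(v)=\max\{v,v^{-1/3}\}\ge1$. A violation at some $n\in[2^k,2^{k+1})$ requires
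$$n(\mu-\hat\mu_n)>(w/h)\max\{v,v^{1/3}\}.$$
By Hoeffding's maximal inequality, this has probability at most $e^{-w^2F(v)}\le e^{-w^2}e^{1-F(v)}$. The sum of $e^{1-F(2^kh^2)}$ over $k$ is bounded uniformly in $h$.

(ii) The event $X\ge rh$ implies that $\mu-\hat\mu_n>\max\{r'h,b_h(n)\}$ for some $n\ge1$, for every $r'<r$. For $r'\ge1$, apply (i) at scale $r'^{3/4}h$ with $w=r'^{1/4}$, and let $r'\uparrow r$. The case $r=1$ holds on taking $C_0\ge e$. Integrating the tail bounds $\|X\|_2$.

(iii) The count is zero if $x>1$. Otherwise, at most $2^{3/2}h^{-1/2}x^{-3/2}$ indices $n\ge1$ have $b_h(n)\ge x/2$. The other indices $n\ge1$ contribute at most $\sum_{n\ge1}e^{-nx^2/2}\le2x^{-2}$, and $n=0$ contributes at most $1$. Since $h\le x\le1$, the total is at most $6h^{-1/2}x^{-3/2}$.

(iv) We may assume $h<1$, so the term $n=0$ is at most $1/h$. For $n\ge1$, Hoeffding's inequality gives
$$\|(U_n^h-\mu-h)^+\|_2\le(b_h(n)-h/2)^++\frac{e^{-nh^2/4}}{\sqrt{2n}}.$$
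The first term vanishes for $n>2^{3/2}h^{-2}$. Each of the two terms sums to at most $C/h$. ∎
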